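# Fault-tolerant scheduling of jobs with hidden lengths on a shared channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ crash-prone machines that share a multiple-access channel without collision detection and must perform preemptive jobs of total length $L$ and maximum length $\alpha$. With known lengths, the optimal work against an adaptive adversary causing $f$ crashes has order
$$W_0=L+m\sqrt L+m\min\{f,L\}+m\alpha .$$
We ask what happens when the lengths are fixed in advance but hidden, so that a job reveals its length only by ending.

A randomized algorithm loses nothing: it still achieves expected work $O(W_0)$. For deterministic algorithms a new term appears in the worst case, even in executions without crashes:
$$W_1=(mL)^{2/3}\lambda^{1/3},\qquad \lambda=\log(2\min\{\alpha,m\}).$$
We prove the lower bound $\Omega(W_0+W_1)$ and give a deterministic algorithm that comes within a factor $O(\log 2\lambda)$ of it for all $m,f,L,\alpha$. Message size and local computation are unrestricted. The worst-case deterministic price of hidden lengths is therefore $(\log m)^{1/3+o(1)}$.

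## 1 Introduction

Klonowski, Kowalski, Mirek and Wong [10] studied how crash-prone machines can perform jobs of arbitrary lengths when they communicate over a single shared channel. Their algorithms pack jobs into the time that each machine has before its turn to transmit. The packing requires every machine to know every length. The duration of a computation, however, is often unknown until it ends. Do the machines need this knowledge?

A central dispatcher does not need it, because it can hand out a job whenever a machine becomes free. The channel carries only one message per round, so the machines must take jobs in large batches. They can tell each other that the batches were unbalanced only after a considerable delay. We determine the cost of this delay.

### 1.1 Previous and related results

The Do-All problem was introduced by Dwork, Halpern and Waarts [5]. Chlebus, Kowalski and Lingas [4] proved that $n$ unit jobs on a shared channel take work $\Theta(n+m\sqrt n+m\min\{f,n\})$. Weaker adversaries were considered in [9].

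The closest work is [10], which gives matching bounds of order $W_0$ for preemptive jobs of known lengths. In that setting randomization does not help against an adaptive adversary. We know of no earlier result on hidden lengths in this model.

Centralized scheduling with hidden lengths is classical [7, 12, 13]. Bast [2] analyzed the assignment of such jobs in chunks, with an overhead for each chunk and without crashes. Fischer and Gelles [6] recently used load-balancing set families for Do-All in the congested clique, where all tasks take the same time.

We borrow several tools:

- epochs in which $k$ transmissions confirm about $k^2$ tasks [4];
- restarts with growing time limits [13];
- emulated collision detection [11, 9] and binary splitting [3];
- samplers [14];
- the second-moment calculation for four-wise independent hashing [1].

The second step of our lower bound resembles the adversary of Kanellakis and Shvartsman [8], with long jobs taking the place of crashes.

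### 1.2 Our results

All results concern the preemptive model of Section 2. Neither algorithm knows $L$, $\alpha$ or $f$.

| Work | Known lengths [10] | Hidden lengths |
|---|---|---|
| Randomized, expected | $\Theta(W_0)$ | $\Theta(W_0)$ (Theorem 3) |
| Deterministic, lower bound | $\Omega(W_0)$ | $\Omega(W_0+W_1)$ in the worst case (Theorem 1) |
| Deterministic, upper bound | $O(W_0)$ | $O((W_0+W_1)\log 2\lambda)$ (Theorem 2) |

The exponent $1/3$ arises as follows. In $x$ rounds the channel can confirm about $x^2$ new tasks, while the machines perform $mx$ tasks. Each confirmed task can thus be replicated $R=m/x$ times. Against such replication, an adversary can hide a fraction $2^{-\Theta(R)}$ of the jobs and stretch them by a factor $2^{\Theta(R)}$, which restores the total length. It can do so about $\lambda/R$ times. This gives $L\approx\lambda m^2/R^3$ and work about $\lambda m^2/R^2\approx W_1$.

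### 1.3 Paper structure

Section 2 presents the model and two tools used by both algorithms. Section 3 contains the deterministic bounds, and Section 4 the randomized algorithm. Section 5 compares the settings, and Section 6 concludes.

## 2 Technical preliminaries

Logarithms are binary, and $[k]=\{1,\dots,k\}$.

### 2.1 Machines, channel and adversary

There are $m$ synchronous machines, named $1,\dots,m$. In each round a machine performs at most one task and may then transmit. If exactly one machine transmits, all operational machines hear the message, including the sender. Otherwise they hear silence. Message size and local computation are unrestricted.

The adversary may permanently crash up to $f<m$ machines. It knows the input and sees random bits as soon as they are drawn. *Work* is the total number of rounds that machines spend before halting or crashing, idle rounds included.

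### 2.2 Jobs and reliability

The names of the $n$ jobs are known. Job $j$ is a chain of $\ell_j\ge1$ unit tasks, where $\ell_j$ is fixed before the execution.

Jobs are non-oblivious in the sense of [10]. To perform task $s>1$, a machine must hold the state produced by task $s-1$. It obtains this state by performing that task or by hearing it from a machine that holds it. Tasks may be repeated. A machine performing a task learns whether it is the last one of its job. Tasks and states reveal nothing else about the lengths.

An algorithm is *reliable* if, whenever some machine never crashes, all jobs are completed and every machine halts or crashes. Consequently no machine may halt while a job is incomplete, since all the others could crash at that moment.

**Fact 1** ([4, Lemma 2 and Theorem 2]). *A reliable, possibly randomized algorithm for $n$ unit jobs performs work $\Omega(n+m\sqrt n)$ without crashes. The adversary can force work $\Omega(n+m\sqrt n+m\min\{f,n\})$.*

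As observed in [10], this gives the lower bound $\Omega(W_0)$ for every input, even with known lengths. One treats tasks as unit jobs and notes that nobody halts before round $\alpha$.

Our algorithms maintain a common list of machines, of current length $M$. To *call* a machine is to reserve a round for its transmission. If it is silent, it is struck off the list. The *cost* of a computation is the sum of $M$ over its rounds. Cost is known to all machines and is an upper bound on work.

We run each algorithm in odd rounds only. In even rounds every machine works through all the jobs alone, and it halts when either computation ends. This at most doubles the work and also bounds it by $2mL$. It therefore suffices to prove upper bounds with $f$ in place of $\min\{f,L\}$.

### 2.3 Procedure Relay

The following procedure is efficient when there are few jobs.

**Lemma 1.** *Suppose that the list has length $M$ and that $N$ jobs have hidden lengths with sum $T$ and maximum $\beta$. A deterministic procedure completes these jobs and announces their final states at cost $O(T+M(N+\beta+\varphi))$, where $\varphi$ is the number of machines it strikes off.*

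*Proof.* Relay proceeds in blocks. With $N'$ unfinished jobs and $M'$ listed machines, a block takes $b=\min\{N',\lceil M'/2\rceil\}$ jobs and gives each a separate owner. The other machines are spares. Let $Q$ be the least power of two with $Q\ge b$.

A *tick* consists of one working round, followed by one round for each call that falls due. Each job has an interval $u$, initially $Q$. Its owner works on it for $u$ ticks from the last announced state, idling if the job ends, and is then called.

- If the owner answers, it announces the new state, and $u$ is doubled.
- If the owner is silent, a spare replaces it, and $u$ becomes $\max\{1,u/2\}$.

A job leaves the block when it is announced complete or its successful intervals total at least $Q$. The block is abandoned if a spare is needed and none remains.

Consider a job that suffers $z$ silent calls. A success with $u=Q$ makes it leave, so every interval used is at most $Q$. Hence it has at most $z+1$ successes, and their intervals total less than $2Q$. Before it leaves, the increases of $u$ total less than $Q$. A failure with $u\ge2$ decreases $u$ by half the time lost, so these failures take at most $4Q$ ticks together. The job thus stays for at most $6Q+z$ ticks. It follows that a block striking off $\varphi'$ machines takes $O(b+\varphi')$ rounds.

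The terms $\varphi'$ cost $O(M\varphi)$ in total. We charge the remaining cost $O(M'b)$ of each block as follows.

- *Case 1: the block is abandoned.* Then $\varphi'\ge M'-b+1\ge b$, so we charge the machines struck off.
- *Case 2: it is completed and $b=\lceil M'/2\rceil$.* The cost is $O(b^2)$. Each of its $b$ jobs either ends or advances by at least $b$ tasks. These blocks cost $O(T+MN)$.
- *Case 3: it is completed and $b=N'$.* The job that finishes last belongs to every such block and advances by at least $b$ in all but the last of them. The values of $b$ therefore sum to at most $\beta+N$. ∎

### 2.4 Epochs and sweeps

Both algorithms empty a *pool* of jobs with weights $w_j\ge1$. Some jobs are moved to a *reserve*, on which Relay is run from scratch at the end. Define
$$\Lambda_k=\sum_{j\in\text{pool}}\min\{w_j,k\}.$$

An *epoch of order $k$* may remove jobs from the pool, and is declared either *full* or *slack*. A *sweep* runs epochs of orders $1,2,4,\dots$ until one is slack, the pool is empty, or the algorithm cuts the sweep short. Sweeps are repeated until the pool is empty.

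Fix constants $c,C>0$. A sweep is *regular* if it empties the pool, or if it ends with a slack epoch of order $k\ge2$ that began with $\Lambda_k\le Ck^2$.

**Lemma 2.** *Suppose that every full epoch of order $k$ decreases $\Lambda_k$ by at least $ck^2$. If the initial pool has weight $B$, then the orders of all epochs in regular sweeps sum to $O(\sqrt B)$.*

*Proof.* The orders in a sweep with last order $k$ sum to less than $2k$. If $k\ge2$, the sweep contains a full epoch of order $k/2$. That epoch decreases $\Lambda_{k/2}$, and hence $\Lambda_k$, by at least $ck^2/4$. In particular $k=O(\sqrt B)$.

After the first regular sweep with last order $k\ge2$ we have $\Lambda_k\le Ck^2$. So at most $4C/c$ further sweeps have last order $k$. At most one regular sweep has last order $1$. Summing over powers of two proves the lemma. ∎

## 3 Deterministic setting

### 3.1 Lower bound

The adversary wants to show long jobs to only a few machines. The difficulty is that those machines can warn the others, even by causing a collision. The adversary therefore first fixes everything that the channel will carry during a period, and only then chooses the long jobs.

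**Lemma 3.** *Let $m$ and $R\ge2$ be powers of two, let $h\ge1$ be an integer with $2^{4Rh}\le\min\{\alpha,m\}$, and put $x=m/R$. For every deterministic algorithm there is an input of total length at most $36hx^2$ and maximum length at most $\alpha$ whose crash-free execution leaves a job incomplete after $hx$ rounds.*

*Proof.* The assumptions imply $m\ge4R^3$ and $4x^2\ge2^{4Rh}$. Take $4x^2$ jobs. A job is *closed* once its length is fixed, and *open* until then. We maintain a *floor*. A *completion* assigns to every open job a length between the floor and $\alpha$. The set of completions only shrinks.

We repeatedly use the following observation. Suppose that two completions give the same channel feedback before round $t$. Suppose also that every task performed by machine $v$ up to round $t$ in the first completion has the same status, last or not last, in the second. Then $v$ acts identically in both, up to and including its transmission in round $t$.

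There are $h$ periods of $x$ rounds. After $p$ periods the following invariant holds:

> The floor is $q=2^{4Rp}$, and exactly $4x^2/q$ jobs are open. In no completion has a task numbered $q$ or higher of an open job been performed.

It holds for $p=0$, and it implies that all completions give the same first $px$ rounds. We extend it by one period, closing jobs of total length at most $32x^2$.

**Step 1: fixing the channel.** Raise the floor to $4q$ and consider the rounds $t$ of the period in order. In each round we *pin* up to two distinct machines, one after the other.

Suppose that a machine $v$, not yet pinned in round $t$, transmits in that round under some current completion $\ell$. Pin $v$. For each open job $j$, let $s_j$ be the highest task of $j$ performed by $v$ up to round $t$ under $\ell$, or $0$ if there is none. Whenever $s_j\ge2q$, close $j$ with length
$$\min\{\ell_j,\max\{4q,s_j+1\}\}.$$
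By the observation, $v$ now acts in the same way up to round $t$ in every completion.

If two machines are pinned, round $t$ is always a collision. If exactly one is pinned, it is always the only sender and always sends the same message. If none is pinned, nobody transmits. By induction, the feedback throughout the period is independent of the completion.

A state is first heard from a machine that produced it, and that machine is pinned in the round of the transmission. Hence:

$$\text{No message heard carries a state beyond task }2q-1\text{ of a job that remains open.}\tag{1}$$

Let $\Pi$ be the set of tasks performed during the period by pinned machines, up to the rounds in which they are pinned. Then $|\Pi|\le2x^2$.

If $j$ was closed above, all its tasks $q,\dots,s_j$ belong to $\Pi$. Indeed, task $s_j$ does. A pinned machine performing task $s>q$ needs the state of task $s-1$, which did not exist before the period. It either produced that state itself or heard it, and in both cases task $s-1$ belongs to $\Pi$.

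So at most $2x^2/q$ jobs were closed, which is half of those initially open. Each has length at most $4(s_j-q+1)$, so their lengths total at most $8x^2$. Close further jobs with length $4q$ until exactly $2x^2/q$ remain open. Step 1 uses total length at most $16x^2$.

**Step 2: hiding jobs from the machines.** Write $R=2^r$. For $i=0,\dots,r-1$ we construct a set $A_i$ of open jobs, a floor $\theta_i\ge4q$ and a set $V_i$ of machines such that
$$\theta_i|A_i|=8x^2/2^i,\qquad |V_i|=m/4^i .$$
We also require that, in every completion, no machine outside $V_i$ performs a task numbered $\theta_i$ or higher of an open job by the end of the period. Initially $\theta_0=4q$ and $V_0$ contains all machines.

Consider the completion in which all jobs of $A_i$ have length $\theta_i$. Say that a machine *finishes* a job if it performs its last task in this completion by the end of the period. By (1), a machine that finishes a job of $A_i$ must itself perform tasks $2q,\dots,\theta_i$ during the period. It therefore finishes at most $2x/\theta_i$ such jobs. The average number of finishers of a job in $A_i$ is at most
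$$\mu_i=\frac{2x|V_i|}{\theta_i|A_i|}=\frac{R}{2^{i+2}} .$$

Suppose that $i\le r-2$. At least half of $A_i$ consists of jobs with at most $2\mu_i$ finishers, and $2\mu_i\le|V_i|/8$ because $m\ge4R^3$. A uniformly random quarter of $V_i$ contains any given $s\le|V_i|/8$ of its machines with probability
$$\prod_{a=0}^{s-1}\frac{|V_i|/4-a}{|V_i|-a}\ge8^{-s}.$$
Hence some quarter $V_{i+1}$ contains all finishers of at least $2^{-6\mu_i-1}|A_i|$ jobs of $A_i$.

Let $A_{i+1}$ consist of exactly that many of these jobs. Close the other jobs of $A_i$ with length $\theta_i$, and raise the floor to $\theta_{i+1}=2^{6\mu_i}\theta_i$. A machine outside $V_{i+1}$ finished no job of $A_{i+1}$, and the feedback is fixed. By the observation it acts in the same way in all remaining completions, as required.

For $i=r-1$ we have $\mu_i=1/2$, so at least half of $A_{r-1}$ has no finisher. Since $\sum_{i\le r-2}\mu_i=R/2-1$,
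$$\theta_{r-1}=2^{3R-4}q\le2^{4R}q,\qquad \frac{|A_{r-1}|}{2}=2^{-(3R+r-5)}\,\frac{4x^2}{q}\ge2^{-4R}\,\frac{4x^2}{q}.$$
Keep exactly $2^{-4R}\cdot4x^2/q$ jobs without finishers open. Close the rest with length $\theta_{r-1}$, and raise the floor to $2^{4R}q$. The observation restores the invariant. Step 2 uses total length at most $\sum_i\theta_i|A_i|\le16x^2$.

After $h$ periods, give every open job the length of the floor, $2^{4Rh}\le\alpha$. These jobs are incomplete, and the total length is at most $32hx^2+4x^2$. ∎

**Theorem 1.** *For all $0\le f<m$ and $1\le\alpha\le L$, every reliable deterministic algorithm can be forced to perform work $\Omega(W_0+W_1)$ on an input of total length at most $L$ and maximum length at most $\alpha$. This holds even if the algorithm knows these bounds. Work $\Omega(W_1)$ can be forced without crashes.*

*Proof.* Fact 1 for $L$ unit jobs, together with the input consisting of one job of length $\alpha$, gives $\Omega(W_0)$. It remains to force $\Omega(W_1)$ without crashes. Note that
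$$W_1=L\,(\lambda m^2/L)^{1/3}=m\sqrt L\,(L\lambda^2/m^2)^{1/6}.\tag{2}$$

If $L\ge\lambda m^2$, then $W_1\le L$ and Fact 1 suffices. Otherwise let $m'$ be the power of two in $[m,2m)$, and let $R$ be the least power of two with $R^3\ge8\lambda m'^2/L$. Then $R\ge2$ and $R^3=\Theta(\lambda m^2/L)$. If $R>\lambda/8$, then $L\lambda^2=O(m^2)$, so $W_1=O(m\sqrt L)$ and Fact 1 again suffices.

In the remaining case put $h=\lfloor\lambda/(8R)\rfloor\ge\lambda/(16R)$. We have $4Rh\le\lambda/2\le\lambda-1$, so Lemma 3 applies after adding $m'-m$ machines that do nothing. Its input has total length at most $36hm'^2/R^2\le L$. No original machine halts during the first $hm'/R$ rounds. The work is therefore at least $\lambda m^2/(16R^2)=\Omega(W_1)$. ∎

### 3.2 Algorithm DetSweep

DetSweep splits the pool in $d$ different ways at once, and then searches for machines that have much to report. The splits are supplied by the following sampler. Put $\varepsilon=2^{-12}$.

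**Lemma 4.** *For all integers $N,k,d\ge1$ there are maps $\pi_1,\dots,\pi_d:[N]\to[k]$ with the following property. For every $H\subseteq[d]\times[k]$ with $|H|\le\varepsilon kd$, at most $2^{-d-1}N+k$ elements $j$ satisfy $(i,\pi_i(j))\in H$ for $d/2$ or more indices $i$.*

*Proof.* A sum of independent indicators with mean at most $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$. Choose all values of the maps independently and uniformly, and fix $H$. Each $j$ has the stated property independently, with probability at most $(2e\varepsilon)^{d/2}$.

Put $t=2^{-d-1}N+k$. Since $8e\sqrt{2e\varepsilon}<1$, the probability of having at least $t$ such elements is at most
$$\bigl(2e\,(2\sqrt{2e\varepsilon})^d\bigr)^t\le2^{-dt}<2^{-dk}.$$
There are at most $2^{dk}$ sets $H$, so some choice of maps works for all of them. ∎

All machines find the same maps by exhaustive search.

**Attempts and stages.** The algorithm makes attempts with budgets $W=m,2m,4m,\dots$. An attempt is abandoned just before its cost would exceed $W$. Only the list of machines is carried over to the next attempt.

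> **Algorithm 1: one attempt of DetSweep, with budget $W$.**
>
> 1. Put all jobs in the pool. Empty the reserve, set $\tau=0$, and give every machine a counter equal to $0$.
> 2. Begin a *stage* with
> $$d=\min\bigl\{\tau+1,\ \bigl\lceil m\sqrt{(\tau+1)/W}\,\bigr\rceil\bigr\},\qquad \gamma=\lceil\log 2d\rceil,\qquad \theta=2^{\tau+d}.$$
> 3. Run sweeps until the pool is empty. Each job leaves it as completed, reserved or *deferred*.
> 4. If any jobs were deferred, make them the new pool, increase $\tau$ by $d$, and go to line 2.
> 5. Run Relay on the reserve and halt.

An epoch of order $k$ requires $kd\le M$. If this fails for $k\ge2$, the sweep is cut short. If it fails for $k=1$, every remaining machine performs all jobs alone and halts, at cost less than $dL$.

**Epochs.** Arrange the first $kd$ listed machines in $d$ rows and $k$ columns, and apply Lemma 4 to the pool. Machine $(i,b)$ receives the *bin* $\pi_i^{-1}(b)$. The epoch has three parts.

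1. *Work.* For $k\gamma$ rounds each machine runs the jobs of its bin in order of their names. It starts each job from the first task, and moves on when the job ends or has received $\theta$ tasks.

2. *Search.* A machine is *urgent* if at least $k\gamma/2$ of the tasks it just performed belong to jobs still in the pool. Take the columns in turn. While the test below finds an urgent machine in the column, locate one by binary search and call it.

   If the called machine is urgent, it *reports* all jobs it touched. Those still in the pool leave it. A job is completed if it ended, deferred if it received $\theta$ tasks without ending, and reserved otherwise. Thus a report reserves at most one job.

   As soon as there have been at least $\varepsilon k/8$ reports, the search stops and the epoch is full. If the columns run out first, the epoch is slack.

3. *Audit.* Add $1/d$ to the counter of every participant. Call each listed machine whose counter has reached $1$, and reset its counter to $0$.

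**Testing a set $S$.** The first listed machine acts as a beacon. In one round it transmits whether it is itself an urgent member of $S$, and every other urgent member of $S$ transmits too. In the next round the beacon is called. If it is silent, the test is repeated with a new beacon. Otherwise the answer is "no" exactly when its first message was heard and was negative. This correctly decides whether $S$ contained an operational urgent machine.

**Analysis.** Every job in the pool has length at least $2^\tau$, and $\gamma\le d\le\tau+1\le2^\tau$. A job is deferred only after one machine performs $\theta$ of its tasks within $k\gamma\le m$ rounds. Hence every stage has
$$\tau+1\le\lambda.\tag{3}$$

We use the weights $w_j=\min\{\ell_j,\theta\}/\gamma\ge1$. Call an epoch *spoiled* if at least $\varepsilon kd/2$ of its participants have crashed by the end of its search.

**Lemma 5.** *A full epoch of order $k$ decreases $\Lambda_k$ by at least $\varepsilon k^2/16$. A slack epoch that is not spoiled has $k\ge2$ and begins with $\Lambda_k\le6k^2$.*

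*Proof.* Call $u_j=\min\{w_j,k\}$ the *size* of job $j$. A machine performs at most $\gamma u_j$ tasks of $j$, with equality for every job it touches except possibly the last. A report therefore removes total size between $k/2$ and $2k$. This proves the first claim.

A slack epoch removes total size less than $\varepsilon k^2/4$. A machine that is not urgent cannot become urgent during the search, so no operational machine is urgent at its end.

Call a bin *heavy* if its initial size is at least $k$. An operational machine with a heavy bin worked for all $k\gamma$ rounds. Since it is not urgent at the end, its bin lost size more than $k/2$. The bins in a row are disjoint, so each row has fewer than $\varepsilon k/2$ such machines. If the epoch is not spoiled, there are thus fewer than $\varepsilon kd$ heavy bins. This excludes $k=1$, for which every bin is heavy.

Apply Lemma 4 with $H$ the set of heavy bins and $N$ the initial number of jobs in the pool. Apart from at most $2^{-d-1}N+k$ exceptions, each job lies in more than $d/2$ bins of size less than $k$. The jobs that are not exceptions have total size at most $kd\cdot k/(d/2)=2k^2$.

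All sizes lie in $[2^{-d}U,U]$, where $U=\min\{\theta/\gamma,k\}$. The exceptions therefore have total size at most
$$(2^{-d-1}N+k)U\le\Lambda_k/2+k^2 .$$
Hence $\Lambda_k\le\Lambda_k/2+3k^2$. ∎

**Theorem 2.** *DetSweep is reliable. Without knowing $L$, $\alpha$ or $f$, it performs work*
$$O\bigl(L+m\alpha+(m\sqrt L+m\min\{f,L\}+W_1)\log2\lambda\bigr).$$

*Proof.* A machine halts only after every job has been announced complete or performed by that machine. The even rounds guarantee termination.

Put $\kappa=\log2\lambda$. By (3), every stage has $\gamma\le2\kappa$ and $d\le d^*:=1+m\sqrt{\lambda/W}$. We bound the cost of an attempt that is allowed to run to its end.

A binary search yields a report unless a machine of the column crashes between the positive test and the call. A test is repeated only when its beacon is struck off. Unsuccessful searches and repeated tests therefore cost $O(\kappa mf)$ in total.

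Charge each audit call to the epochs that filled the counter, in proportion to their contributions. An epoch contributes $k$ to the counters in total, and the list never grows. An epoch also has $k\gamma$ working rounds, at most $k$ negative column tests, and at most $k$ successful searches. Its remaining cost is thus $O(Mk\gamma)$, where $M$ is the list length at its start.

For a stage, let $B$ be the sum of $\min\{\ell_j,\theta\}$ over its initial pool. The limit $\theta$ at least doubles between stages, and a job is deferred only if $\ell_j>\theta$. Job $j$ therefore contributes at most $3\ell_j$ over all stages, so $\sum B\le3L$.

By Lemma 5, every sweep falls into one of three cases.

- *Case 1: it is regular, with $C=6$.* By Lemma 2, the orders in such sweeps of one stage sum to $O(\sqrt{B/\gamma})$, so they cost $O(m\sqrt{\gamma B})$. Over $J$ stages, the Cauchy–Schwarz inequality gives cost $O(m\sqrt{\kappa LJ})$.

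- *Case 2: it ends with a spoiled epoch of order $k$.* That epoch adds at least $\varepsilon k/2$ to the counters of crashed machines. After crashing, a machine receives less than $2$ in total, because its next call removes it. The values of $k$ therefore sum to $O(f)$, and these sweeps cost $O(\kappa mf)$.

- *Case 3: it is cut short after a full epoch of order $k$.* If it strikes off $\varphi$ machines, it began with $M<2kd+\varphi$. Since $k\gamma\le m$, it costs $O(dk^2\gamma+m\varphi)$. Its last epoch removes weight $\Omega(k^2)$ out of the stage's total $B/\gamma$. These sweeps cost $O(d^*L+mf)$ over all stages.

If the machines finish alone, they add at most $d^*L$. If Relay receives $N$ reserved jobs, it adds $O(L+MN+m\alpha+mf)$. Here $MN$ is at most the cost already incurred, since each reserved job required its own report.

It remains to bound $J$. Between stages, $\sigma=\tau+1$ grows by $d\le\sigma$. Either $\sigma$ doubles, or $d\ge m\sqrt{\sigma/W}$. In the latter case $\sqrt\sigma$ grows by at least $d/(3\sqrt\sigma)\ge m/(3\sqrt W)$. By (3),
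$$J\le\kappa+3\sqrt{W\lambda}/m .$$

Since $mL\sqrt\lambda=W_1^{3/2}$, the attempt costs
$$O\Bigl(L+m\alpha+\kappa m\sqrt L+\kappa mf+\kappa^{1/2}W_1^{3/4}W^{1/4}+W_1^{3/2}W^{-1/2}\Bigr).$$
Let $X=L+m\alpha+\kappa(m\sqrt L+mf+W_1)$. For $W\ge X$ this cost is $O(X^{3/4}W^{1/4})$. The attempt therefore fits its budget once $W$ exceeds a suitable constant multiple of $X$. The budgets used sum to $O(X)$, and Section 2.2 replaces $f$ by $\min\{f,L\}$. ∎

## 4 Randomized setting

One random split can replace the $d$ deterministic ones. There is an obstacle: the adversary can inspect a random choice and veto it by crashing the machine about to announce it. A veto costs one crash, whereas a bad split of order $k$ wastes about $k$ rounds. We therefore need bad splits to have probability $O(1/k)$.

### 4.1 Algorithm RanSweep

RanSweep puts all jobs in the pool, with weights $w_j=\ell_j$. It runs sweeps until the pool is empty, runs Relay on the reserve, and halts. No sweep is cut short.

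> **Algorithm 2: an epoch of RanSweep, of order $k$.**
>
> 1. The first listed machine draws a map $\pi:[n]\to[k]$ with uniform, four-wise independent values, and is called to announce it. Repeat until a map is heard.
> 2. For each nonempty bin $\pi^{-1}(b)\cap\text{pool}$, concatenate its jobs in order of their names, and cut this chain after $k$ tasks if it is longer. Run Relay on these chains.
> 3. Remove all touched jobs from the pool, and reserve those that did not end.
> 4. The epoch is full if at least $k/2$ chains have $k$ tasks. Otherwise it is slack.

The state of a chain consists of its task count, its current job and the state of that job. A machine can recognize the last task of a chain, so Lemma 1 applies. Once $\pi$ is heard, crashes cannot affect which jobs leave the pool.

A full epoch decreases $\Lambda_k$ by at least $k^2/2$. An epoch of order $1$ is always full.

**Lemma 6.** *If $\Lambda_k>64k^2$, a freshly drawn map gives a slack epoch with probability at most $1/(8k)$.*

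*Proof.* Write $\Lambda=\Lambda_k$ and $u_j=\min\{\ell_j,k\}$. Let $Y_b$ be the sum of $u_j$ over bin $b$, and put
$$D=\sum_b\Bigl(Y_b-\frac\Lambda k\Bigr)^2=\sum_ju_j^2-\frac{\Lambda^2}k+2\sum_{j<j'}u_ju_{j'}\,\mathbf 1[\pi(j)=\pi(j')].$$
The indicators have mean $1/k$ and are pairwise independent. As $\sum_ju_j^2\le k\Lambda$, we obtain
$$\mathbb E D\le k\Lambda\le\frac{\Lambda^2}{16k},\qquad \operatorname{Var}D\le\frac2k\Bigl(\sum_ju_j^2\Bigr)^2\le2k\Lambda^2 .$$

In a slack epoch more than $k/2$ bins have $Y_b<k\le\Lambda/(2k)$, so $D\ge\Lambda^2/(8k)$. By Chebyshev's inequality this has probability at most
$$2k\Lambda^2\Bigl(\frac{16k}{\Lambda^2}\Bigr)^2=\frac{512k^3}{\Lambda^2}\le\frac1{8k}.\qquad∎$$

**Theorem 3.** *RanSweep is reliable in every execution. On every input fixed in advance, its expected work against the adaptive adversary is $O(W_0)$.*

*Proof.* Reliability follows as in Theorem 2. Let $S$ be the sum of the orders of all epochs. Each job is touched in only one epoch, so all chains together have at most $L$ tasks. An epoch of order $k$ has at most $k$ chains, each of length at most $k$, and reserves at most $k$ jobs. By Lemma 1 the total cost is
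$$O(L+mS+m\alpha+mf).$$

Call a draw of order $k$ *bad* if $\Lambda_k>64k^2$ and the map would give a slack epoch. Let $Z$ be the sum of the orders of all bad draws, whether announced or not. With $C=64$, every sweep that is not regular ends with a bad draw. Lemma 2 gives
$$S\le O(\sqrt L)+2Z .$$

Every epoch removes a job and has order $O(\sqrt L)$, so $S$ and the number of draws are bounded. There are at most $S+f$ draws. Conditioned on the history before it, each draw contributes at most $1/8$ to $Z$ in expectation, by Lemma 6. Hence
$$\mathbb ES\le O(\sqrt L)+\tfrac14(\mathbb ES+f),$$
and so $\mathbb ES=O(\sqrt L+f)$. Section 2.2 replaces $f$ by $\min\{f,L\}$. ∎

## 5 Comparison

With known lengths, one can pack the jobs into $O(\sqrt L)$ chains of length at most $\sqrt L+\alpha$ and run Relay. This recovers the order $W_0$ of [10] deterministically. Theorem 3 shows that a randomized algorithm with hidden lengths is, on every input, within a constant factor of the best algorithm that knows them.

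For deterministic algorithms, (2) shows that $W_1$ exceeds both $L$ and $m\sqrt L$ exactly when
$$m^2/\lambda^2<L<\lambda m^2 .$$
The new term thus matters near $L=m^2$, where the time $L/m$ needed to perform the tasks equals the time $\sqrt L$ needed to confirm them.

Define the *price of hidden lengths* as the best bound on $\text{work}/W_0$ that a reliable algorithm on $m$ machines can guarantee over all inputs and all $f$.

**Corollary 1.** *With randomization and expected work, the price of hidden lengths is $\Theta(1)$. For deterministic algorithms and $m\ge4$, it is $\Omega((\log m)^{1/3})$ and $O((\log m)^{1/3}\log\log m)$.*

*Proof.* The randomized claim follows from Theorem 3 and Section 2.2. For the deterministic lower bound, take $L=m^2$, $\alpha=m$ and $f=0$ in Theorem 1. For the upper bound, use Theorem 2 together with $\lambda\le\log2m$ and $W_1=(m\sqrt L)^{2/3}L^{1/3}\lambda^{1/3}\le W_0\lambda^{1/3}$. ∎

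## 6 Conclusions

For preemptive jobs on a shared channel, random bits can replace knowledge of the lengths. Without either, the work acquires the term $(mL)^{2/3}\lambda^{1/3}$. Randomization therefore helps against an adaptive crash adversary once the lengths are hidden, although it does not help when they are known.

Our deterministic bounds differ by a factor $O(\log2\lambda)$, and we do not know whether this gap can be removed. DetSweep also uses non-explicit samplers and reports that may describe up to $m$ jobs. It remains open whether explicit maps and short messages can achieve the same work.
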